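\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert_1}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Online Linear Programs Beyond Covering:\\
A Sign-Pattern Dichotomy for Nested Chasing in $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear inequalities in $d$ variables arrive online, and we must maintain a point that satisfies all of them, paying for our movement in the $\ell_1$-norm. For covering inequalities, Buchbinder and Naor gave an $O(\log d)$-competitive algorithm. For arbitrary inequalities this is nested convex body chasing, where the ratio is $\Omega(\sqrt d)$. Bansal, B\"ohm, Eli\'a\v{s}, Koumoutsos and Umboh studied the latter problem with the aim of extending the covering framework to constraints with mixed signs.

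We determine which sign patterns allow such an extension. A deterministic $O(\log^6 d)$-competitive algorithm exists if every inequality has at most one negative coefficient, or if every inequality has at most one positive coefficient, or if every inequality has at most two variables. The bound is independent of the coefficients and of the number of inequalities. Every other downward-closed sign pattern forces a ratio of $\Omega(\sqrt{d/\log d})$. For $T$ requests that need not be nested, we obtain $O(\log^6(dT))$ for two variables per inequality, and $O(s\log(dT))$ for the first two classes when the constraints respect a fixed hierarchy of $s$ levels. The algorithms come from a minimax argument, and we do not bound their running time.
\end{abstract}

\section{Introduction}

In \emph{convex body chasing}~\cite{FL93}, an algorithm starts at a point $x_0\in\R^d$ and answers each convex request $F_t$ with a point $x_t\in F_t$. Its cost $\sum_t\lVert x_t-x_{t-1}\rVert$ is compared with the cost $\OPT$ of the best offline solution. An instance is \emph{nested} if $F_1\supseteq F_2\supseteq\cdots$. In this paper the requests are nonempty polyhedra and the norm is $\ell_1$. A nested instance is then a linear program whose rows $\ip ax\ge b$ arrive over time, and in which every change to a variable is paid for.

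For covering programs, the framework of Buchbinder and Naor~\cite{BN09} gives ratio $O(\log d)$. Bansal et al.~\cite{BBE18} proved that with arbitrary rows the ratio is still bounded by a function of $d$. One of their main motivations was to carry the online LP framework beyond packing and covering, to formulations such as those of $k$-server on shallow trees and metrical task systems on a line. However, arbitrary rows turned out to force a ratio of $\Omega(\sqrt d)$~\cite{BKL20}. An extension that keeps a polylogarithmic guarantee must therefore restrict the rows.

\paragraph{Sign Patterns.}
Covering is a condition on signs, and we consider general conditions of this kind. A row $\ip ax\ge b$ has \emph{type} $(u,v)$ if $a$ has $u$ positive and $v$ negative entries. A \emph{sign pattern} is a set $S$ of types that contains $(1,0)$ and $(0,1)$ and is closed under decreasing $u$ or $v$. An \emph{$S$-polyhedron} is one defined by finitely many rows with types in $S$. The magnitudes of the coefficients and the right-hand sides are arbitrary. Three patterns will be special:
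\[
S_-=\{(u,v):v\le1\},\qquad S_+=\{(u,v):u\le1\},\qquad S_2=\{(u,v):u+v\le2\}.
\]
For example, $S_-$ allows any mixture of covering rows, upper bounds on variables, precedence rows $x_i\ge x_j$, and conditional covering rows $\sum_i a_ix_i\ge x_j+b$ with $a\ge0$. The dependencies among the variables may be cyclic.

\subsection{Connections and Related Work}

\paragraph{Convex Body Chasing.}
The bound of~\cite{BBE18} for nested instances was improved to $O(d\log d)$ in~\cite{ABC19}, and to $O(\sqrt d\log d)$ for $\ell_1$ in~\cite{BKL20}. The recent preprint~\cite{Opt26} determines the optimal nested ratio in every $\ell_p$. Without nestedness, linear ratios were obtained in~\cite{AGGT20,Sel20}, and this is optimal in every norm~\cite{Chr26}. To our knowledge, the general bounds were also the best ones known for $S_-$, $S_+$ and $S_2$.

\paragraph{Extensions of Online Covering.}
Buchbinder, Chen and Naor~\cite{BCN14} treat covering constraints that change over time. Bhattacharya et al.~\cite{BBLS23} chase mixed packing and covering constraints with a logarithmic ratio, provided that the packing constraints may be violated by a constant factor. Bansal and Coester~\cite{BC22} handle separable convex costs on the simplex. Certain formulations with mixed signs have algorithms tailored to them, notably $k$-server~\cite{BBMN15,BCL18} and metrical task systems~\cite{BCLL19}.

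\paragraph{Closure Properties.}
The three patterns are linear analogues of the dual Horn, Horn and 2-SAT cases of Schaefer's dichotomy~\cite{Sch78}. Their polyhedra are closed under the coordinatewise maximum, minimum and median, respectively. Such closure properties are classical in linear programming~\cite{CV72} and constraint satisfaction~\cite{JCG97}. Our results show that they also govern the competitive ratio.

\subsection{Our Results}

Our main result classifies all sign patterns.

\begin{theorem}\label{thm:main}
Let $S$ be a sign pattern, and consider chasing nested $S$-polyhedra in $\ell_1^d$.
\begin{enumerate}[(a)]
\item If $S$ is contained in one of $S_-$, $S_+$ and $S_2$, there is a deterministic $O(\log^6d)$-competitive algorithm.
\item Otherwise every algorithm, even a randomized one, has ratio $\Omega(\sqrt{d/\log d})$.
\end{enumerate}
\end{theorem}

All constraints are satisfied exactly. Together with the upper bound of~\cite{BKL20}, the theorem determines the ratio of every sign pattern up to a polylogarithmic factor.

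The method also applies when constraints can be withdrawn. Suppose that each variable has a level in $\{1,\dots,s\}$, known in advance. A row with type in $S_-$ is \emph{layered} if its negative variable, when there is one, has a smaller level than all its positive variables. For $S_+$ we exchange the two signs.

\begin{theorem}\label{thm:general}
For every $T$, sequences of at most $T$ polyhedra in $\ell_1^d$, not necessarily nested, can be chased deterministically with ratio
\begin{enumerate}[(a)]
\item $O(s\log(dT))$, if all rows are layered $S_-$-rows, or all are layered $S_+$-rows;
\item $O(\log^6(dT))$, if all requests are $S_2$-polyhedra.
\end{enumerate}
\end{theorem}

Rescaling a variable preserves types, so both upper bounds hold for weighted $\ell_1$-norms. Theorem~\ref{thm:general} then applies to the two examples mentioned above. For fractional $k$-server on a tree with $s$ levels, let $x_v$ be the mass in the subtree of $v$. The rows are $x_v\ge\sum_{u\text{ child of }v}x_u$ and bounds on single variables, and these are layered $S_+$-rows. For task systems on a line with costs in $\{0,\infty\}$, let $x_i$ be the mass on the first $i$ points. Then all rows have at most two variables, and point $i$ is forbidden by $x_i\le x_{i-1}$. Specialized algorithms give better bounds for both problems, but here only the signs and levels are used.

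The upper bounds rest on three ideas. First, by minimax duality we may assume that the input comes from a known distribution, as was done for bandit problems in~\cite{BDKP15}. The posterior mean of the offline solution is then feasible, but it moves too much.

Second, for our three patterns the mean can be replaced by a Choquet integral with respect to a \emph{non-additive} set function. For $S_-$ this function must be submodular, and for $S_2$ it need only be monotone. We show that such a function can stand in for the posterior distribution while its values on a given list of events have small total variation.

Third, we control this variation with a jointly concave potential, in the style of Burkholder's method~\cite{Bur84,FRS18}. The potential clusters the events softly at all scales, using partitions of unity in the spirit of~\cite{LN05}. Similar events are updated together, and this keeps the set function monotone or submodular.

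Two questions remain open. We do not know whether these ratios can be achieved in polynomial time, or whether Theorem~\ref{thm:general} extends to $S_-$ without levels.

\section{Preliminaries}

We assume $d\ge2$ and translate the starting point to the origin. The map $x\mapsto-x$ exchanges $S_-$ and $S_+$, so we ignore $S_+$ in the upper bounds. We write $f\lesssim g$ for $f\le Cg$ with an absolute constant $C$.

\begin{prop}[Thickening]\label{prop:thick}
Let $S\in\{S_-,S_2\}$. If $F$ is an $S$-polyhedron, then so is $F+[-\varepsilon,\varepsilon]^d$.
\end{prop}
\begin{proof}
The system $y\in F$, $\pm(x_i-y_i)\ge-\varepsilon$ has all its types in $S$. Eliminate $y$ by the Fourier--Motzkin procedure. Each new row is a positive combination of two rows in which some variable has opposite signs and cancels. Such a combination of two $S_-$-rows has at most one negative entry, and such a combination of two $S_2$-rows has at most two nonzero entries.
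\end{proof}

Let $P$ be a probability distribution on a finite set $\Omega$.

\begin{definition}[Safe Points]
For $Y\colon\Omega\to\R^d$, let $Z(P,Y)$ be the set of means $\E_QY$ over all probability distributions $Q\le2P$. A point $x$ is \emph{safe} for $(P,Y)$ and a class of rows if $\ip ax\ge\min_{z\in Z(P,Y)}\ip az$ for every coefficient vector $a$ in the class.
\end{definition}

If $F$ is defined by rows of the class and $P(Y\in F)=1$, then every safe point lies in $F$.

A \emph{$P$-capacity} is a function $\kappa$ on the subsets of $\Omega$ with $\kappa(\emptyset)=0$, $\kappa(\Omega)=1$, and
\[
0\le\kappa(B)-\kappa(A)\le2P(B\setminus A)\qquad\text{for }A\subseteq B.
\]
Its \emph{Choquet integral} is $I_\kappa(f)=-R+\int_{-R}^R\kappa(\{f\ge\theta\})\,d\theta$, for any $R\ge\max|f|$. It is positively homogeneous in $f$ and monotone in $\kappa$. If $\kappa$ is submodular, then $I_\kappa$ is convex~\cite{Lov83}, and hence subadditive.

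\begin{prop}[Choquet integrals are safe]\label{prop:choquet}
Let $\kappa$ be a $P$-capacity.
\begin{enumerate}[(i)]
\item For all $f,g$ there is a distribution $Q\le2P$ with $I_\kappa(f)-I_\kappa(g)=\E_Q(f-g)$.
\item If $\kappa$ is submodular, the point $x_j=I_\kappa(Y_j)$ is safe for $S_-$.
\item The point $x_j=\frac12(I_\kappa(Y_j)-I_\kappa(-Y_j))$ is safe for $S_2$.
\end{enumerate}
\end{prop}
\begin{proof}
The function $I_\kappa$ is continuous, and it is linear wherever the order of the values of $f$ is fixed. Its gradient there consists of the increments of $\kappa$ along that order, so it is a distribution bounded by $2P$. Integrating the gradient from $g$ to $f$ gives (i).

For (ii), split $a=a^+-a^-$ into its positive and negative parts. As $a^-$ has at most one nonzero entry, subadditivity gives
$\ip ax\ge I_\kappa(\ip{a^+}Y)-I_\kappa(\ip{a^-}Y)=\E_Q\ip aY$.

For (iii), the functional $I'(f)=\frac12(I_\kappa(f)-I_\kappa(-f))$ also satisfies (i), and it commutes with all real scalars. Thus $a_ix_i+a_jx_j=I'(a_iY_i)-I'(-a_jY_j)=\E_Q(a_iY_i+a_jY_j)$.
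\end{proof}

\section{Algorithm}

In this section we prove Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:general}. We begin by reducing to random inputs. Call an instance \emph{bounded} if $\OPT\le1$.

\begin{lemma}[Reduction to Known Distributions]\label{lem:minimax}
Consider a class of instances closed under taking prefixes and under positive scaling. Suppose that for every finitely supported distribution on its bounded instances, some online algorithm has expected cost at most $R$, where $R\ge1$. Then the class has a deterministic $O(R)$-competitive algorithm.
\end{lemma}
\begin{proof}
A deterministic algorithm assigns a point of $F_t$ to each prefix $(F_1,\dots,F_t)$. These assignments form a convex set, and the cost on each instance is a continuous convex function of finitely many of the points. By the minimax theorem, every finite set of bounded instances has an algorithm that costs at most $2R$ on each of them. Its points lie in the $\ell_1$-ball $B$ of radius $2R$. The product of the sets $F_t\cap B$ over all bounded prefixes is compact, by Tychonoff's theorem. Hence a single algorithm costs at most $2R$ on all bounded instances.

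For $j\in\mathbb Z$, let $\mathcal A_j$ be this algorithm scaled to instances with $\OPT\le2^j$. Stay at the origin while the current optimum is zero. Afterwards follow $\mathcal A_j$, simulated from the beginning, for the least $j$ such that the current optimum is at most $2^j$. If we switch algorithms through the origin, following $\mathcal A_j$ costs at most $4R\,2^j$. These costs sum to at most $16R\cdot\OPT$.
\end{proof}

Fix such a distribution $P_0$, with support $\Omega$. By repeating last requests, assume that all instances have the same length $T$. Let $P_t$ be the conditional distribution given the first $t$ requests. Let $Y_t(\omega)$ be the position at time $t$ of an optimal solution for the instance $\omega$. Then $P_t(Y_t\in F_t)=1$, so it suffices to maintain safe points. This is the content of our main technical result.

\begin{theorem}[Safe Tracking Theorem]\label{thm:track}
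Let $P_0$ be a distribution on a finite set $\Omega$, and let $P_1,\dots,P_T$ be its conditional distributions along a filtration. Let $Y_t\colon\Omega\to\R^d$ satisfy $Y_0=0$ and $\sum_t\nrm{Y_t-Y_{t-1}}\le1$. There is an adapted path $0,x_1,\dots,x_T$, with $x_t$ safe for $(P_t,Y_t)$, whose expected length is
\begin{enumerate}[(a)]
\item $O(s\log(dT))$ for the class of layered $S_-$-rows;
\item $O(\log^6(dT))$ for the class $S_2$;
\item $O(\log^6(dT))$ for the class $S_-$, provided that $Y_1=\dots=Y_T$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:general} follows from parts (a) and (b) and Lemma~\ref{lem:minimax}. To obtain Theorem~\ref{thm:main}(a), we must also remove the dependence on $T$.

\subsection{Long Nested Sequences}

We group the requests into epochs, polynomially many in expectation, and compute one safe point per epoch. Within an epoch we use the Bounded Chasing Theorem of~\cite{BBE18}. It states that nested convex bodies in a Euclidean ball of radius $r$ can be chased from its center with Euclidean movement at most $6^d(d!)^2r$.

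\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $S\in\{S_-,S_2\}$, and fix a finitely supported distribution on bounded nested instances. Put
\[
\varepsilon=2^{-d^2},\qquad \eta=d^{-3},\qquad \gamma=\frac{\eta}{20d},\qquad
C_t=\{x\in F_t:\nrm x\le1\}+[-\varepsilon,\varepsilon]^d .
\]
Let $Y$ be a point of $F_T$ of least norm, with its coordinates rounded toward zero to multiples of $\varepsilon$. Then $\nrm Y\le1$, $Y\in C_T$, and $Y$ has entropy at most $d\log(3/\varepsilon)=O(d^3)$.

\emph{Centers.} We keep the centroid $g$ of $C_\sigma$, where initially $\sigma=1$. We reset $\sigma$ to the current time $t$ whenever the inclusion
\begin{equation}\label{eq:center}
g+\tfrac1{10d}(C_\sigma-C_\sigma)\subseteq C_t
\end{equation}
fails. In that case $C_t$ lies in the union of a halfspace through $g$ and an adjacent slab, whose width is $1/(10d)$ times the width of $C_\sigma$ in the same direction. By Gr\"unbaum's theorem~\cite{Gru60}, the halfspace contains at most a $1-1/e$ fraction of the volume of $C_\sigma$. The slab contains at most a $1/10$ fraction, since the volume of a convex body is at least its width times its largest section divided by $d$. So $\mathrm{vol}(C_t)\le\frac34\mathrm{vol}(C_\sigma)$. It follows that \eqref{eq:center} holds just after a reset. As $(2\varepsilon)^d\le\mathrm{vol}(C_t)\le4^d$, there are $O(d^3)$ resets.

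\emph{Epochs.} Let $\mu_i$ be the conditional law of $Y$ at the start of epoch $i$. The next epoch starts at the first time $t$ at which there is a reset or $\mu_i(C_t)<1-\gamma$. If there is no such time, let all later $\mu_{i'}$ be the law at time $T$. The $\mu_i$ form a martingale, so $\E\KL(\mu_{i+1}\|\mu_i)$ equals the expected drop in entropy. When $\mu_i(C_t)<1-\gamma$, this divergence is at least $\gamma$, because $\mu_{i+1}$ is supported on $C_t$. Hence the expected number of epochs is $O(d^3/\gamma)=O(d^7)$.

Divide the epochs into consecutive groups of $d^7$. At the start of each group, condition on the past, and apply Theorem~\ref{thm:track}(b) or (c) to $Y$ and the filtration at the starting times of these epochs. The expected number of groups is $O(1)$. We obtain a safe point $x_i$ for each epoch, and the path through these points has expected length $O(\log^6d)$. The same bound holds for the points $\tilde x_i=(1-\eta)x_i+\eta g$, since $\nrm g\le2$ and $g$ changes $O(d^3)$ times.

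\emph{Serving an epoch.} Let $t$ be a time in epoch $i$, let $P$ be the conditional distribution at the start of the epoch, and let $z\in Z(P,Y)$. Splitting the mean $z$ according to whether $Y\in C_t$, we get $z=y+\theta(y'-y)$ with $y\in C_t$, $y'\in C_\sigma$ and $0\le\theta\le2\gamma$. By \eqref{eq:center},
\[
(1-\eta)z+\eta g=(1-\eta)y+\eta\Bigl(g+\frac{(1-\eta)\theta}{\eta}(y'-y)\Bigr)\in C_t\subseteq F_t+[-\varepsilon,\varepsilon]^d .
\]
The last set is an $S$-polyhedron by Proposition~\ref{prop:thick}. Since $x_i$ is safe, $\tilde x_i$ satisfies all its rows.

So the nested sets $F_t\cap(\tilde x_i+[-\varepsilon,\varepsilon]^d)$ are nonempty throughout the epoch. We chase them from $\tilde x_i$ with the algorithm of~\cite{BBE18}, and return to $\tilde x_i$ at the end. The expected $\ell_1$-cost of this over all epochs is $O(d^7\cdot d\,6^d(d!)^2\varepsilon)=O(1)$. Lemma~\ref{lem:minimax} completes the proof.
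\end{proof}

\subsection{Tracking Algorithm}

We now prove Theorem~\ref{thm:track}. In case (c), redefine $Y_0$ to be $Y_1$.

\paragraph{From points to events.}
Let $J=dT$, and round the coordinates of $Y_t$ toward zero to multiples of $1/J$, obtaining $\hat Y_t$. For each index $i=(j,\pm,l)$ with $j\in[d]$ and $-J<l\le J$, define the event $A_i(t)=\{\pm\hat Y_{t,j}\ge l/J\}$. There are $m=4dJ$ indices, and $\bA(t)$ denotes the $m$-tuple of events at time $t$. Counting the thresholds between two values gives
\begin{equation}\label{eq:budget}
\sum_{t,i}P_0\bigl(A_i(t)\sd A_i(t-1)\bigr)\le6J,\qquad
\sum_iP_0(A_i(0))\bigl(1-P_0(A_i(0))\bigr)\le2J .
\end{equation}
For $z\in\R^m$ put $\xi_{j,\pm}(z)=-1+\frac1J\sum_lz_{(j,\pm,l)}$. If $z_i=\kappa(A_i(t))$ for all $i$, then $\xi_{j,\pm}(z)=I_\kappa(\pm\hat Y_{t,j})$, which is within $1/J$ of $I_\kappa(\pm Y_{t,j})$.

List all the events $A_i(t)$ as $E_1,\dots,E_n$, with repetitions, where $n=\max\{m(T+1),n_0\}$ for a large constant $n_0$. We call this list the \emph{dictionary}. Note that $\log n\lesssim\log(dT)$.

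\paragraph{Algorithm.}
A \emph{potential} is a function $V(\pi,P,\bA)$ of a vector $\pi\in[-1,1]^m$, a distribution $P$ on $\Omega$, and an $m$-tuple $\bA$ of dictionary events. It must be smooth and jointly concave in $(\pi,P)$, and satisfy $V(0,P,\bA)\ge0$. Given a potential, start with $z_0=\nabla_\pi V(0,P_0,\bA(0))$. At time $t$,
\[
\text{choose $\pi_t$ maximizing }V(\pi,P_t,\bA(t))-\ip\pi{z_{t-1}},\qquad\text{and set } z_t=\nabla_\pi V(\pi_t,P_t,\bA(t)).
\]

\begin{lemma}[Movement]\label{lem:move}
The expectation of $\sum_t\nrm{z_t-z_{t-1}}$ is at most
\[
V(0,P_0,\bA(0))+\sum_t\E\max_\pi\bigl[V(\pi,P_t,\bA(t))-V(\pi,P_t,\bA(t-1))\bigr].
\]
\end{lemma}
\begin{proof}
Let $\Psi_t(z,P)=\max_\pi\,[V(\pi,P,\bA(t))-\ip\pi z]$. This is nonnegative. It is concave in $P$, being a partial maximum of a jointly concave function. Also $\Psi_0(z_0,P_0)=V(0,P_0,\bA(0))$.

By optimality of $\pi_t$, a coordinate of $z_t-z_{t-1}$ can be positive only where $\pi_t$ is $1$, and negative only where it is $-1$. By concavity, $\pi_t$ also attains the maximum in $\Psi_t(z_t,P_t)$. Hence
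\[
\nrm{z_t-z_{t-1}}=\ip{\pi_t}{z_t-z_{t-1}}=\Psi_t(z_{t-1},P_t)-\Psi_t(z_t,P_t).
\]
Replacing the first $\Psi_t$ by $\Psi_{t-1}$ costs at most the $t$-th maximum in the statement. Since $(P_t)$ is a martingale, Jensen's inequality gives $\E\Psi_{t-1}(z_{t-1},P_t)\le\E\Psi_{t-1}(z_{t-1},P_{t-1})$. The sum now telescopes.
\end{proof}

Our potentials use two functions on $[0,1]$. Let $w(p)=1/n+p(1-p)$, and define $h$ by $h''=-1/w$ and $h(0)=h(1)=0$. Integrating from $p=1/2$ gives $|h'|\le2\log n$, and so $0\le h\le4w\log n$. In the layered case, each event can be handled separately.

\begin{proof}[Proof of Theorem~\ref{thm:track}(a)]
For an index $i$ whose variable has level $\lambda$, let
\[
v_i(\pi,p)=\pi\Bigl(p+\frac{2\lambda-1}{2s}\,p(1-p)\Bigr)-\frac{\pi^2w(p)}{4s}+100s\,h(p).
\]
Its second derivatives satisfy $\partial_\pi^2v_i=-w/(2s)$, $|\partial_\pi\partial_pv_i|\le3$ and $\partial_p^2v_i\le-97s/w$. So $v_i$ is concave, and $V=\sum_iv_i(\pi_i,P(A_i))$ is a potential. As $|\partial_pv_i|\lesssim s\log n$, Lemma~\ref{lem:move} and \eqref{eq:budget} bound the expected movement of $z$ by $O(Js\log n)$.

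For $0\le\lambda\le s$ let $\kappa_\lambda(A)=p+\frac\lambda sp(1-p)$, where $p=P_t(A)$. This is a submodular $P_t$-capacity. The $i$-th coordinate of $z_t$ is within $1/n$ of $[\kappa_{\lambda-1}(A_i(t)),\kappa_\lambda(A_i(t))]$. So for a variable $j$ of level $\lambda$ we can choose
\[
x_{t,j}\in[I_{\kappa_{\lambda-1}}(Y_{t,j}),\,I_{\kappa_\lambda}(Y_{t,j})]
\]
within $O(1/J)$ of $\xi_{j,+}(z_t)$. The expected movement of $x$ is then $O(s\log n)+O(dT/J)$.

Consider a layered row $a$. Let $\lambda$ be the level of its negative variable, or $0$ if there is none. Then $\ip a{x_t}\ge\sum_ja_jI_{\kappa_\lambda}(Y_{t,j})$, so $x_t$ is safe by Proposition~\ref{prop:choquet}(ii).
\end{proof}

Without levels, one capacity must serve all the variables. We use the following lemma, whose proof is postponed to Section~\ref{sec:potential}.

\begin{lemma}[Potential]\label{lem:pot}
For each $q\in\{1,2\}$ there is a potential $V$ with the following properties.
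\begin{enumerate}[(i)]
\item For all $(\pi,P,\bA)$ there is a $P$-capacity $\kappa$ with $|\partial V/\partial\pi_i-\kappa(A_i)|\le2/n$ for all $i$. If $q=2$, then $\kappa$ is submodular.
\item $V(0,P,\bA)\lesssim\log^6n\cdot\bigl(1+\sum_iP(A_i)(1-P(A_i))\bigr)$.
\item If $q=1$, replacing $A_i$ by $A_i'$ changes $V$ by $O(\log^6n)\cdot P(A_i\sd A_i')$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:track}(b) and (c)]
Use $q=1$ for (b). Use $q=2$ for (c), where the events never change. In both cases, Lemma~\ref{lem:move} and \eqref{eq:budget} bound the expected movement of $z$ by $O(J\log^6n)$.

Let $\kappa_t$ be the capacity that Lemma~\ref{lem:pot}(i) associates with $z_t$. Define $x_t$ from $\kappa_t$ and $Y_t$ by Proposition~\ref{prop:choquet}(iii) in case (b), and by Proposition~\ref{prop:choquet}(ii) in case (c). Each $I_{\kappa_t}(\pm Y_{t,j})$ is within $O(1/J)$ of $\xi_{j,\pm}(z_t)$, so $x$ has expected movement $O(\log^6n)+O(dT/J)$. Finally, $\nrm{x_0}\le2$ by Proposition~\ref{prop:choquet}(i), so starting from the origin adds at most $2$.
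\end{proof}

\subsection{Constructing the Potential}\label{sec:potential}

Fix $q\in\{1,2\}$. For a small constant $c_0>0$, set
\[
L=100\log n,\qquad K=\lceil\log_2n\rceil,\qquad r_k=\frac{2^{-k}}{10L}\quad(0\le k\le K),\qquad\beta=\frac{c_0}{L^2}.
\]
Thus $K\le L\le1/r_k\le n^2$ and $r_K\le1/n$. Let $\chi(p)=p+h(p)/L$, so that $|\chi'-1|\le0.02$ and $\chi''=-1/(Lw)$.

\paragraph{Soft clusters.}
We identify events with their indicators and also allow fractional events $\alpha\in[0,1]^\Omega$. Define
\[
p(\alpha)=\E_P\alpha,\qquad w(\alpha)=w(p(\alpha)),\qquad D_c(\alpha)=\E_P|\alpha-1_{E_c}|\quad(c\in[n]).
\]
Both $p$ and $D_c$ are affine in $\alpha$ and linear in $P$. Let $\varphi^k(\alpha)$ be the distribution on $[n]$ with
\[
\varphi^k_c\propto\exp\bigl(-D_c/(r_kw)\bigr).
\]
A \emph{label} is a pair $\ell=(c,c')\in[n]^2$. For $1\le k\le K$ put $\Phi^k_\ell=w\,\varphi^{k-1}_c\varphi^k_{c'}$. Thus $\Phi^k/w$ is the distribution on labels proportional to $\exp(-e_\ell/(r_kw))$, where $e_\ell=D_c/2+D_{c'}$. The weight of a label, and the average of $\pi$ over it, are
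\[
W^k_\ell=\sum_i\Phi^k_\ell(A_i),\qquad \bar\pi^k_\ell=\frac1{W^k_\ell}\sum_i\pi_i\Phi^k_\ell(A_i)\in[-1,1].
\]

\paragraph{Concave terms.}
For a dictionary event $A$, let $\mathcal B(c,c')$ consist of the four atoms of the triple $(A,E_c,E_{c'})$ that make up $A\sd E_c$. Let $\psi(\zeta)=\zeta/(\zeta+L)$. For $0\le j\le k\le K$ define
\[
U_{kj}(A)=\min_\rho\Bigl\{w\KL(\rho\,\|\,\mathrm{unif})+\E_{(c,c')\sim\rho}\Bigl[\frac{D_c}{r_k}+\frac{D_{c'}}{r_j}+\sum_{B\in\mathcal B(c,c')}w\,\psi\Bigl(\frac{P(B)}{r_kw}\Bigr)\Bigr]\Bigr\}.
\]
Here $\rho$ ranges over the distributions on $[n]^2$, and $w$ and $D$ are evaluated at $A$. The minimizer is a Gibbs distribution, so $U_{kj}$ is smooth in $P$. Since $0\le\psi\le1$, the minimizer satisfies
\begin{equation}\label{eq:gibbs}
\rho(c,c')\ge e^{-4}\varphi^k_c(A)\,\varphi^j_{c'}(A).
\end{equation}
Let
\[
U(A)=\sum_{k=0}^K\frac{r_k^{2-q}}{k+1}\sum_{j=0}^k\bigl(U_{kj}(A)+h(p(A))\bigr),\qquad
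V_0=\frac1{n^4}\sum_BP(B)(1-P(B)),
\]
where the last sum runs over the $8n^3$ atoms of all triples of dictionary events. For a large constant $C_1$, our potential is
\[
V=\sum_i\pi_i\,\chi(p(A_i))-\frac\beta2\sum_{k=1}^Kr_k^q\sum_\ell W^k_\ell(\bar\pi^k_\ell)^2-\frac1{2n}\sum_i\pi_i^2+C_1L^4\sum_iU(A_i)+V_0 .
\]
The constants are chosen in the order $c_0$, $C_1$, $n_0$.

\paragraph{Analysis.}
We first bound the derivatives of $\Phi^k$. For a derivative $\partial$ in a fixed direction of $(\alpha,P)$-space, put
\[
\nu_k(\partial)=\frac1{r_k}\bigl(\E_\ell(\partial e_\ell)^2\bigr)^{1/2}+L|\partial p|,
\]
where $\E_\ell$ is the expectation under $\Phi^k/w$ at the point considered.

\begin{claim}[Derivatives]
For any two such derivatives $\partial$ and $\partial'$,
\begin{gather}
\sum_\ell\frac{(\partial\Phi^k_\ell)^2}{\Phi^k_\ell}\lesssim\frac{\nu_k(\partial)^2}w,\qquad \nrm{\partial\Phi^k}\lesssim\nu_k(\partial),\label{eq:d1}\\
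\nrm{\partial\partial'\Phi^k}\lesssim\frac{\nu_k(\partial)\nu_k(\partial')}w+\frac{\E_\ell|\partial\partial'e_\ell|}{r_k}+L|\partial\partial'p|.\label{eq:d2}
\end{gather}
\end{claim}
\begin{proof}
We drop the index $k$. Let the constant $e_*$ be the value of $\min_\ell e_\ell$ at the point considered, and put $y_\ell=(e_\ell-e_*)/(rw)$. Then $\log\Phi_\ell=\log w-y_\ell-\log\sum_{\ell'}e^{-y_{\ell'}}$. At our point $\Phi_\ell/w\le e^{-y_\ell}$, and there are $n^2$ labels, so $\E_\ell y_\ell^2\lesssim L^2$. Differentiation gives
\[
\partial y=\frac{\partial e}{rw}-y\frac{\partial w}w,\qquad
\partial\partial'y=\frac{\partial\partial'e}{rw}-\frac{\partial e\,\partial'w+\partial'e\,\partial w}{rw^2}+y\Bigl(\frac{2\,\partial w\,\partial'w}{w^2}-\frac{\partial\partial'w}w\Bigr).
\]
We have $w\le1$, $|\partial w|\le|\partial p|$ and $|\partial\partial'w|\le|\partial\partial'p|+2|\partial p\,\partial'p|$. Hence $\E_\ell(\partial y_\ell)^2\lesssim\nu(\partial)^2/w^2$. Likewise, $w\E_\ell|\partial\partial'y_\ell|$ and $w|\partial\partial'\log w|$ are at most a constant times the right side of \eqref{eq:d2}. Moreover,
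\begin{align*}
\partial\log\Phi&=\partial\log w-\partial y+\E_\ell\partial y,\\
\partial\partial'\log\Phi&=\partial\partial'\log w-\partial\partial'y+\E_\ell\partial\partial'y-\mathrm{Cov}_\ell(\partial y,\partial'y).
\end{align*}
The claim follows by Cauchy--Schwarz from $\partial\Phi=\Phi\,\partial\log\Phi$ and $\partial\partial'\Phi=\Phi\,(\partial\log\Phi\cdot\partial'\log\Phi+\partial\partial'\log\Phi)$.
\end{proof}

\begin{claim}[Feasibility]
Property (i) of Lemma~\ref{lem:pot} holds.
\end{claim}
\begin{proof}
We have $\partial V/\partial\pi_i=G(A_i)-\pi_i/n$, where
\[
G(\alpha)=\chi(p(\alpha))-\beta\sum_{k=1}^Kr_k^q\ip{\bar\pi^k}{\Phi^k(\alpha)}
\]
and the vectors $\bar\pi^k$ are held fixed as $\alpha$ varies. Let $\partial_\omega$ be the derivative in $\alpha(\omega)$. Then $\nu_k(\partial_\omega)\lesssim P(\omega)/r_k$, and the second derivatives of $e_\ell$ and $p$ in $\alpha$ vanish. By \eqref{eq:d1} and \eqref{eq:d2}, with $C$ independent of $c_0$,
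\[
|\partial_\omega G-P(\omega)|\le(0.02+C\beta K)P(\omega),
\]
and for $q=2$,
\[
\partial_\omega\partial_{\omega'}G\le\Bigl(-\frac1L+C\beta K\Bigr)\frac{P(\omega)P(\omega')}w .
\]
As $\beta K\le c_0/L$, a small $c_0$ ensures that $0.9P(\omega)\le\partial_\omega G\le1.1P(\omega)$, and that $G$ is submodular when $q=2$. Since $|G-\chi(p)|\le w$, both $|G(\emptyset)|$ and $|G(\Omega)-1|$ are at most $1/n$. So $\kappa=(G-G(\emptyset))/(G(\Omega)-G(\emptyset))$ is a $P$-capacity with $|\kappa-G|\le1/n$.
\end{proof}

\begin{claim}[Cost]
We have $V(0,P,\bA)\ge0$, and properties (ii) and (iii) of Lemma~\ref{lem:pot} hold.
\end{claim}
\begin{proof}
Taking $\rho$ concentrated on a pair with $E_c=E_{c'}=A$ shows that $0\le U_{kj}(A)\le2w\log n$. Hence $0\le U(A)\lesssim L^2w(A)$. Together with $0\le V_0\le1$, this gives nonnegativity and (ii).

Now let $q=1$, and move $A_i$ to $A_i'$ along a segment. Write $\partial$ for the derivative along it, and $D=P(A_i\sd A_i')$. The first sum in $V$ changes by $O(D)$. The derivative of $\frac12\sum_\ell W^k_\ell(\bar\pi^k_\ell)^2$ is $\sum_\ell(\pi_i\bar\pi^k_\ell-\frac12(\bar\pi^k_\ell)^2)\,\partial\Phi^k_\ell$, which is $O(D/r_k)$ by \eqref{eq:d1}. So the second sum changes by $O(\beta KD)$.

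Each of $w$, $D_c$, $D_{c'}$ and $P(B)$ changes by at most $D$, and both partial derivatives of $(x,w)\mapsto w\psi(x/w)$ lie in $[0,1]$. As $j\le k$, the term $U_{kj}+h$ changes by $O(D/r_k)$. So $U$ changes by $O(KD)$, which proves (iii).
\end{proof}

It remains to prove concavity. Fix a line through an interior point $(\pi,P)$, and let dots denote derivatives along this line. Put $\Xi=\sum_B\dot P(B)^2$, summed over the atoms in $V_0$, so that $\ddot V_0=-2n^{-4}\Xi$.

We use $V_0$ to absorb the contribution of very unlikely labels. From now on, $\lesssim$ also hides additive errors of $n^{-20}\Xi$ in bounds that are quadratic in $\dot P$, and of $n^{-20}\sqrt\Xi$ in bounds that are linear in $\dot P$. In total these errors contribute at most $n^{-10}\Xi$ to $\ddot V$.

For a dictionary event $A$, call $c$ \emph{near at scale $k$} if $D_c(A)\le Lr_kw(A)$. Some $c$ has $D_c(A)=0$, so the indices that are not near have probability at most $ne^{-L}=n^{-99}$ under $\varphi^k(A)$. Let $\Theta(c,c')=\sum_{B\in\mathcal B(c,c')}|\dot P(B)|$. Each of the following three quantities is a signed sum over these four atoms, and so
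\begin{equation}\label{eq:atoms}
|\dot D_c(A)|,\quad|\dot p(A)-\dot p(E_c)|,\quad|\dot D_{c'}(A)-\dot D_{c'}(E_c)|\ \le\ \Theta(c,c').
\end{equation}
With everything evaluated at $A$, define
\[
M_k=\frac{L^2\dot p^2}w+\frac1{k+1}\sum_{j=0}^k\ \E_{c\sim\varphi^k,\,c'\sim\varphi^j}\frac{\Theta(c,c')^2}{r_k^2w},\qquad M=\sum_{k=0}^Kr_k^{2-q}M_k .
\]
Write $\nu_k$ for $\nu_k(\partial)$ at $A$ when $\partial$ is the derivative along our line. By \eqref{eq:atoms} we have $\nu_k^2/w\lesssim M_k+M_{k-1}$, and hence
\begin{equation}\label{eq:nu}
\frac{\dot p^2}w+\sum_{k=1}^Kr_k^{2-q}\frac{\nu_k^2}w\lesssim M .
\end{equation}

\begin{claim}[Curvature of $U$]\label{clm:curv}
For every dictionary event $A$, we have $\ddot U(A)\le0$ and $M\lesssim-L^2\ddot U(A)$.
\end{claim}
\begin{proof}
Freeze $\rho$ at the minimizer in $U_{kj}$. The resulting function of $P$ touches $U_{kj}$ from above, so its second derivative is at least $\ddot U_{kj}$. Here $\ddot D_c=0$ and $\ddot w\le0$. For $\zeta_B=P(B)/(r_kw)$,
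\[
\bigl(w\psi(\zeta_B)\bigr)^{\cdot\cdot}=w\psi''(\zeta_B)\dot\zeta_B^2+\bigl(\psi(\zeta_B)-\zeta_B\psi'(\zeta_B)\bigr)\ddot w\le w\psi''(\zeta_B)\dot\zeta_B^2\le0 .
\]
If $c$ is near, then $\zeta_B\le L$ and $-\psi''(\zeta_B)\ge1/(4L^2)$. So by \eqref{eq:gibbs},
\[
\E_{c\sim\varphi^k,\,c'\sim\varphi^j}\Bigl[1_{c\text{ near}}\sum_Bw\dot\zeta_B^2\Bigr]\lesssim-L^2\ddot U_{kj}.
\]
For near $c$, the identity $\dot P(B)/(r_kw)=\dot\zeta_B+\zeta_B\dot w/w$ gives $\dot P(B)^2/(r_k^2w)\le2w\dot\zeta_B^2+2L^2\dot p^2/w$. The other $c$ contribute $O(n^{-94}\Xi)$ to $M_k$. Finally, the second derivative of $h(p)$ is $-\dot p^2/w$. Averaging over $j$ and summing over $k$ with weights $r_k^{2-q}$ proves the claim.
\end{proof}

The dangerous part of $\ddot V$ is the cross term between $\dot\pi$ and $\dot P$. It involves the function
\[
f(\alpha)=\chi'(p(\alpha))\,\dot p(\alpha)-\beta\sum_{j=1}^Kr_j^q\ip{\bar\pi^j}{\dot\Phi^j(\alpha)} .
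\]
We show that $f/w$ is almost constant on each cluster. Call $j$ \emph{coarse} for $k$ if $r_j\ge Lr_k$, and define $f_k$ like $f$, keeping only the coarse $j$. Put $\Gamma_0(c)=0$ and $\Gamma_k(c)=f_k(E_c)/w(E_c)$ for $k\ge1$, and let
\[
\delta_k(A)=w(A)\ \E_{c\sim\varphi^k(A)}\Bigl(\Gamma_k(c)-\frac{f(A)}{w(A)}\Bigr)^2 .
\]

\begin{claim}[Approximation]\label{clm:approx}
For every dictionary event $A$, we have $\sum_{k=0}^K\delta_k(A)/r_k^q\lesssim M$.
\end{claim}
\begin{proof}
Fix $k$ and write $w=w(A)$. By \eqref{eq:d1}, $f$ and $f_k$ are $O(\sqrt\Xi)$ on dictionary events. So the indices $c$ that are not near contribute $O(n^{-90}\Xi)$ to $\delta_k/r_k^q$.

Fix a near $c$, and put $D=D_c(A)\le Lr_kw\le w/10$. Let
\[
\Theta_j^2=\E_{c'\sim\varphi^{j-1}(A)}\Theta(c,c')^2+\E_{c'\sim\varphi^j(A)}\Theta(c,c')^2 .
\]
We will show that
\begin{equation}\label{eq:point}
|w\Gamma_k(c)-f(A)|\lesssim|\dot p(A)-\dot p(E_c)|+Lr_k|\dot p(A)|+\beta\sum_{j\text{ coarse}}\Theta_j+\beta\sum_{j=1}^Kr_j^{q-1}\min\{r_j,Lr_k\}\,\nu_j .
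\end{equation}
For $k=0$ this follows from \eqref{eq:d1}, since $Lr_0=1/10$.

Let $k\ge1$, let $j$ be coarse, and let $\alpha$ lie on the segment from $A$ to $E_c$. Between $A$ and $\alpha$, each $e_\ell$ changes by at most $\frac32r_jw$, and $w$ changes by at most $r_jw$. So $y_\ell=e_\ell/(r_jw)$ changes by at most $2+y_\ell(A)/(5L)$. This is at most $3$ if $y_\ell(A)\le L$, and otherwise $y_\ell(\alpha)\ge L/2$. As $\min_\ell y_\ell(A)=0$, it follows that
\[
\Phi^j_\ell(\alpha)/w(\alpha)\le C\bigl(\Phi^j_\ell(A)/w+n^{-50}\bigr).
\]
Let $\partial$ be the derivative along the segment and $\partial'$ the derivative along our line. The last display and \eqref{eq:atoms} give, at $\alpha$,
\[
\nu_j(\partial)\lesssim D/r_j,\qquad \nu_j(\partial')\lesssim\nu_j+\Theta_j/r_j,\qquad \E_\ell|\partial\partial'e_\ell|+|\partial\partial'p|\lesssim\Theta_j .
\]
Integrating \eqref{eq:d2} over the segment, and using $D/w\le Lr_k\le r_j$, we obtain
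\[
\nrm{\dot\Phi^j(E_c)-\dot\Phi^j(A)}\lesssim(Lr_k\nu_j+\Theta_j)/r_j .
\]
Also, $\chi'(p)$ changes by $O(D/(Lw))=O(r_k)$ over the segment. Hence $|f_k(E_c)-f_k(A)|$ satisfies the bound in \eqref{eq:point}. By \eqref{eq:d1}, so do $Lr_k|f_k(A)|$ and $|f_k(A)-f(A)|$. Since $|w/w(E_c)-1|\lesssim Lr_k$, these three bounds prove \eqref{eq:point}.

Now square \eqref{eq:point}, divide by $r_k^qw$, and take the expectation over $c\sim\varphi^k(A)$. By \eqref{eq:atoms}, the first two terms contribute $O(r_k^{2-q}M_k)$. Every coarse $j$ is less than $k$, so by Cauchy--Schwarz the third term contributes $O(\beta^2K^2r_k^{2-q}M_k)$. For both values of $q$,
\[
\bigl(r_j^{q-1}\min\{r_j,Lr_k\}\big)^2\le L^2r_k^q\,r_j^{2-q}.
\]
So by Cauchy--Schwarz and \eqref{eq:nu}, the last term contributes $O(\beta^2KL^2M)=O(M/L)$. Summing over $0\le k\le K$ proves the claim.
\end{proof}

\begin{claim}[Concavity]
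The function $V$ is jointly concave in $(\pi,P)$.
\end{claim}
\begin{proof}
Fix $k$ and drop it from the notation. Put
\[
X_\ell=\sum_i\dot\pi_i\Phi_\ell(A_i),\qquad X'_\ell=\sum_i(\pi_i-\bar\pi_\ell)\dot\Phi_\ell(A_i).
\]
Direct differentiation gives
\[
\Bigl(\frac12W_\ell\bar\pi_\ell^2\Bigr)^{\cdot\cdot}=\frac{(X_\ell+X'_\ell)^2}{W_\ell}+2\bar\pi_\ell\sum_i\dot\pi_i\dot\Phi_\ell(A_i)+\sum_i\Bigl(\pi_i\bar\pi_\ell-\frac{\bar\pi_\ell^2}2\Bigr)\ddot\Phi_\ell(A_i).
\]
We have $(X_\ell+X'_\ell)^2\ge X_\ell^2/2-(X'_\ell)^2$. By Cauchy--Schwarz, $(X'_\ell)^2/W_\ell\le4\sum_i\dot\Phi_\ell(A_i)^2/\Phi_\ell(A_i)$. Summed over $\ell$, the terms with $X'$ and $\ddot\Phi$ therefore contribute $O(\nu_k^2/w)$ for each $i$, by \eqref{eq:d1} and \eqref{eq:d2}. Using \eqref{eq:nu} and $r_k^q\le r_k^{2-q}$, we get, up to the additive errors,
\begin{align}
\ddot V\le{}&2\sum_i\dot\pi_if(A_i)-\frac\beta2\sum_{k,\ell}r_k^q\frac{(X^k_\ell)^2}{W^k_\ell}-\frac1n\sum_i\dot\pi_i^2\label{eq:cross}\\
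&+\sum_i\bigl(O(M(A_i))+C_1L^4\ddot U(A_i)\bigr)-\frac{2\,\Xi}{n^4}.\notag
\end{align}

For $\ell=(c,c')$ let $H^k_\ell=\Gamma_k(c')-\Gamma_{k-1}(c)$. Telescoping over the scales,
\[
\sum_i\dot\pi_if(A_i)=\sum_{k,\ell}X^k_\ell H^k_\ell+\sum_i\dot\pi_i\,w(A_i)\ \E_{c\sim\varphi^K(A_i)}\Bigl[\frac{f(A_i)}{w(A_i)}-\Gamma_K(c)\Bigr].
\]
Moreover, $\sum_\ell W^k_\ell(H^k_\ell)^2\le2\sum_i(\delta_k(A_i)+\delta_{k-1}(A_i))$. By the AM--GM inequality, the three terms on line \eqref{eq:cross} thus sum to at most
\[
\sum_i\Bigl[\sum_{k=1}^K\frac{4(\delta_k(A_i)+\delta_{k-1}(A_i))}{\beta r_k^q}+n\,\delta_K(A_i)\Bigr]\lesssim L^2\sum_iM(A_i).
\]
Here we used $n\le r_K^{-q}$ and Claim~\ref{clm:approx}. By Claim~\ref{clm:curv}, the term $C_1L^4\ddot U(A_i)$ cancels all the terms involving $M(A_i)$ once $C_1$ is large enough. Hence $\ddot V\le(n^{-10}-2n^{-4})\,\Xi\le0$. Concavity extends to the boundary by continuity.
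\end{proof}

This proves Lemma~\ref{lem:pot}, and with it all our upper bounds.

\section{Lower Bound for All Other Sign Patterns}

Every remaining pattern can express arbitrary equations in three variables. We use such equations to encode the Hadamard instance of~\cite{BKL20} through the fast Hadamard transform.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $S$ lies in none of $S_-$, $S_+$ and $S_2$, it contains $(0,2)$, $(2,0)$, and some type $(u,v)$ with $u+v=3$. Give every variable $x$ a twin $\bar x$, and impose the rows $x+\bar x\ge0$ and $-x-\bar x\ge0$. Replacing a term $ax$ by $-a\bar x$ flips the sign of one coefficient without changing the feasible set. So every row on three variables can be rewritten to have type $(u,v)$.

Let $k=2^m$, and let $H$ be the $k\times k$ Walsh--Hadamard matrix with entries $\pm1$. We use $m+1$ layers of $k$ variables, together with their twins. Layer $0$ is a vector $y$. For each pair of indices that differ only in bit $l$, with values $g$ and $g'$ in layer $l-1$, we require the values in layer $l$ to be $(g+g')/4$ and $(g-g')/4$. Then layer $m$ equals $Hy/k^2$. Each layer has at most half the $\ell_1$-norm of the previous one, so the whole vector has norm at most $4\nrm y$.

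The first request consists of all these equations, and it contains the origin. Then, for $t=1,\dots,k$, we add the equation $(Hy)_t=\sigma_t$, where the $\sigma_t$ are independent uniform signs. This equation is a pair of bounds on one variable of layer $m$, so all requests are nested $S$-polyhedra.

Before $\sigma_t$ is revealed, the algorithm's value of $(Hy)_t$ is independent of it. This value must therefore change by at least $1$ in expectation. Since $H$ has entries $\pm1$, the algorithm moves at least as far in $\ell_1$, and its expected total cost is at least $k$. On the other hand, $y=H^{-1}\sigma$ satisfies all the requests and has Euclidean norm $1$, so $\OPT\le4\sqrt k$. The ratio is thus at least $\sqrt k/4$. The instance has $2k(m+1)$ variables, so we can take $k=\Omega(d/\log d)$.
\end{proof}

\end{document}
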